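\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\numberwithin{equation}{section}

\title{An Entropic Grassmann Central Limit Theorem\\ with Optimal Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove quantitative forms of the Grassmann Central Limit Theorem of Frank, Halverson, Maiti and Ruehle. Consider $N$ independent $d$-component Grassmann neurons whose moments are those of even fermionic states. Once $N\ge Cd$, the relative entropy between their normalized sum and its Gaussian approximation is at most $Cd^2/N^2$, with $C$ an absolute constant. This order is optimal, and the covariance may be arbitrarily degenerate. Without positivity, and in any dimension, we bound all Wick-ordered correlators at once under a growth condition on the moments. For the free Dirac network at fixed cutoff and nonzero mass, observed in a large box of side $L$, their total $L^2$ norm tends to zero exactly when $N/L^6\to\infty$.
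\end{abstract}

\tableofcontents

\section{Introduction}

Wide random neural networks are approximately Gaussian \cite{Neal}, which is how free fields arise in neural network field theory (NN-FT) \cite{HMS}. Frank, Halverson, Maiti and Ruehle \cite{FHMR} extended this picture to fermions. Their construction rests on a Central Limit Theorem (CLT) for sums
\begin{equation}\label{eq:sum}
 \psi=\frac1{\sqrt N}\sum_{i=1}^N X_i
\end{equation}
of i.i.d.\ Grassmann vectors or fields. The $r$-th connected correlator of $\psi$ is $N^{1-r/2}$ times that of one neuron, so it vanishes at infinite width when $r>2$.

That theorem treats one correlator at a time. A field with $d$ components has exponentially many correlators, and $d$ grows with the volume and the cutoff. One would like to know how wide the network must be before its whole distribution is close to Gaussian.

Several results bear on this question. Anticommuting central limit theorems go back to Hudson \cite{Hudson} and von Waldenfels \cite{vW}. For fermionic states, Lyu and Bu \cite{LB} gave a rate in Hilbert--Schmidt norm. Coffman, Smith and Gao \cite{CSG} obtained the bound $O(d^{12}/N)$ in trace distance, and asked for the optimal dependence on the number of modes in trace distance and in relative entropy. For commuting fields, see \cite{Celli} for Edgeworth expansions of network outputs, \cite{FM} for NN-FT at finite width, and \cite{BM} for rates in the bosonic quantum CLT.

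In this paper we show that, for $N\ge Cd$, the worst-case relative entropy over fermionic states is of order $d^2/N^2$ (Theorem \ref{thm:entropy}). This answers the entropic question of \cite{CSG} throughout the range in which the worst-case entropy is small. The neurons need not be identically distributed. The main difficulty is that the Gaussian can have arbitrarily small eigenvalues, to which relative entropy is sensitive. Indeed, no state-independent bound valid for all $d$ exists for any R\'enyi divergence of order above one.

Euclidean Grassmann networks need not define states, and they have infinitely many components. For these we prove a dimension-free bound on all Wick-ordered correlators together, under a moment condition (Theorem \ref{thm:cont}). Both theorems are in Section \ref{sec:CLT}. In Section \ref{sec:Dirac} we determine the width needed by the free Dirac network of \cite{FHMR}. Section \ref{sec:concl} summarizes the results and their limits.

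Our moment estimates write a sum of squared correlators as the expectation of a beam splitter acting on two replicas. Leone and Bittel used this idea for unweighted Majorana correlators; see \cite[Section 2.6]{LeoneBittel}. Hilbert--Schmidt bounds on reduced density matrices are due to Christiansen \cite{Christiansen} and Visconti \cite{Visconti}. We need weighted, normal-ordered versions, which we prove in the appendices.

\section{Grassmann Variables and Quantitative Central Limit Theorems}\label{sec:CLT}

The principal result of this section, stated in full in Section \ref{sec:discrete}, is the following.

\begin{quote}
\textbf{Entropic Grassmann CLT:} the normalized sum of $N\ge Cd$ independent positive Grassmann vectors with $d$ components is within relative entropy $Cd^2/N^2$ of the Gaussian with the same covariance.
\end{quote}

Throughout, $C$ is an absolute constant that may change from line to line.

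\subsection{The $1/N$ Expansion}

Let $H$ be a separable complex Hilbert space, and regard an orthonormal basis $J_1,J_2,\dots$ as anticommuting sources. In the discrete case $\dim H=d$. In the continuous case the components $X_{ia}$ of a neuron are obtained by smearing it against an orthonormal basis of test functions. We give $\wedge^{2k}H$ the norm in which the ordered monomials $J_S$ are orthonormal.

We assume that expectations are normalized and that odd moments vanish. For i.i.d.\ neurons with complex-valued moments the latter is automatic: an odd monomial in $X_1$ anticommutes with its copy in $X_2$, so the square of its mean is zero. Write
\begin{equation}
 Z^{(i)}(J)=\E\big[e^{\sum_aJ_aX_{ia}}\big]=1+\sum_{k\ge1}Z^{(i)}_k,
 \qquad
 \log Z^{(i)}=\sum_{k\ge1}\kappa^{(i)}_k ,
\end{equation}
where \emph{the subscript $k$ labels the part of degree $2k$}. Thus $\|Z^{(i)}_k\|^2$ is the sum of the squared moduli of the moments of order $2k$. Let $\kappa_k$ be the average of $\kappa_k^{(i)}$ over $i$.

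By independence, \eqref{eq:sum} has generating function $Z_\psi(J)=\prod_iZ^{(i)}(J/\sqrt N)$. The Gaussian with the same covariance has generating function $e^{\kappa_1}$. Their ratio is
\begin{equation}\label{eq:Y}
 Y=e^{-\kappa_1}Z_\psi=\exp\Big(\sum_{k\ge2}N^{1-k}\kappa_k\Big)=1+\sum_{K\ge2}Y_K,
 \qquad
 Y_K=\sum_{K/2\le\ell<K}N^{-\ell}P_{\ell,K},
\end{equation}
where
\begin{equation}\label{eq:P}
 P_{\ell,K}=\frac1{r!}\sum_{\substack{k_1+\dots+k_r=K\\ k_a\ge2}}\kappa_{k_1}\cdots\kappa_{k_r},
 \qquad r=K-\ell .
\end{equation}
Up to sign, the coefficients of $Y$ are the correlators of $\psi$, Wick-ordered with respect to the Gaussian.

For $A\in\wedge^{2k}H$ put $|A|=\|A\|/\sqrt{k!}$. The next lemma is a bound of the type studied by Yang \cite{Yang} and Bell \cite{Bell}. Appendix \ref{app:replica} contains a short proof of the form we use.

\begin{lemma}\label{lem:wedge}
If $A_a\in\wedge^{2k_a}H$ with $k_a\ge1$ and $\sum_a k_a=k$, then $|A_1\cdots A_r|\le5^k\prod_a|A_a|$.
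\end{lemma}

\begin{proposition}\label{prop:exp}
Fix $K\ge2$. Suppose that there are numbers $B>0$ and $0<R_i\le B^2$ with
\begin{equation}\label{eq:Bern}
 |Z_1^{(i)}|\le R_i^{1/2},\qquad |Z_k^{(i)}|\le R_iB^{k-2}\quad(2\le k\le K),
\end{equation}
and let $R$ be the average of the $R_i$. Then
\begin{equation}\label{eq:YK}
 \|Y_K\|\le600^K\max\Big\{\frac RN,\frac{KB^2}{N^2}\Big\}^{K/2}.
\end{equation}
\end{proposition}

\begin{proof}
Expanding the logarithm, $\kappa^{(i)}_k$ is a sum of $2^{k-1}$ products $Z^{(i)}_{k_1}\cdots Z^{(i)}_{k_r}$ with coefficients of modulus at most one. If $k\ge2$, each product has a factor with $k_a\ge2$ or two factors with $k_a=1$. Since $R_i\le B^2$, it satisfies $\prod_a|Z^{(i)}_{k_a}|\le R_iB^{k-2}$. Lemma \ref{lem:wedge} then gives $|\kappa_k|\le10^kRB^{k-2}$.

Next, for any $b>0$,
\begin{equation}\label{eq:cumtoP}
 |\kappa_k|\le b^kRB^{k-2}\ \ (2\le k\le K)
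 \quad\Longrightarrow\quad
 \|P_{\ell,K}\|\le(30b)^KR^{K-\ell}(KB^2)^{\ell-K/2}.
\end{equation}
Indeed, \eqref{eq:P} and Lemma \ref{lem:wedge} give $\|P_{\ell,K}\|\le(10b)^KR^rB^{K-2r}\sqrt{K!}/r!$, and $\sqrt{K!}/r!\le e^KK^{K/2-r}$. Now take $b=10$ and sum over the at most $2^K$ values of $\ell$ in \eqref{eq:Y}.
\end{proof}

\subsection{Discrete Case}\label{sec:discrete}

Let $d=2m$, appending a zero component if necessary. Let $\gamma_1,\dots,\gamma_d$ be Majorana operators on the Fock space of $m$ modes, with $\{\gamma_a,\gamma_b\}=2\delta_{ab}$ and $\{\gamma_a,J_b\}=0$. The map
\begin{equation}
 \tau\longmapsto Z(\tau)=\Tr\big(\tau\,e^{\sum_aJ_a\gamma_a}\big)
 =\sum_{|S|\text{ even}}(-1)^{|S|/2}\Tr(\tau\gamma_S)\,J_S
\end{equation}
is a linear bijection from even operators to even polynomials in the sources.

We call a neuron \emph{positive} if $Z^{(i)}=Z(\rho_i)$ for a density matrix $\rho_i$. This is the condition under which entropy is defined. Any neuron whose operator is Hermitian becomes positive after rescaling $X\to\epsilon X$ with $\epsilon$ small, because the operator then tends to the maximally mixed state.

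Define $\rho_N$ and $\rho_G$ by $Z(\rho_N)=Z_\psi$ and $Z(\rho_G)=e^{\kappa_1}$. For positive neurons, $\rho_N$ is the restriction of $\rho_1\otimes\dots\otimes\rho_N$ to the Majorana operators $N^{-1/2}\sum_i\gamma^{(i)}_a$. It is therefore a state, namely the convolution studied in \cite{LB,CSG}, and $\rho_G$ is the Gaussian state with the same covariance. Write $D(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)$.

\begin{theorem}\label{thm:entropy}
There are absolute constants $C,c>0$ with the following properties.
\begin{enumerate}
\item[(a)] For every even $d$, every $N\ge Cd$ and all independent positive neurons $X_1,\dots,X_N$,
\begin{equation}
 D(\rho_N\|\rho_G)\le C\,\frac{d^2}{N^2}.
\end{equation}
\item[(b)] For every even $d\ge4$ there is a positive neuron whose i.i.d.\ copies satisfy
$D(\rho_N\|\rho_G)\ge c\min\{1,d^2/N^2\}$ for all $N$.
\end{enumerate}
\end{theorem}

So for small $\epsilon$, a width of order $d/\sqrt\epsilon$ is necessary and sufficient to guarantee relative entropy at most $\epsilon$. By Pinsker's inequality, (a) also implies $\|\rho_N-\rho_G\|_1\le Cd/N$.

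We will show that the $1/N$ term of \eqref{eq:Y} contributes quadratically to the entropy, and that each later term contributes at most linearly.

\subsubsection*{Normal Ordering}

After an orthogonal change of the $\gamma_a$, the covariance of $\bar\rho=N^{-1}\sum_i\rho_i$ is in normal form. That is, there are annihilation operators $a_j$, with $n_j=a_j^\dagger a_j$, such that
\begin{equation}
 \Tr\bar\rho\,a_j^\dagger a_k=p_j\delta_{jk},\qquad \Tr\bar\rho\,a_ja_k=0,\qquad 0\le p_j\le\tfrac12 .
\end{equation}
A mode with $p_j=0$ is empty in every $\rho_i$, in $\rho_N$ and in $\rho_G$. We discard such modes, which only decreases $m$, and assume $p_j>0$.

Define sources $\eta,\bar\eta$ by $\sum_aJ_a\gamma_a=\sum_j(\eta_ja_j^\dagger+\bar\eta_ja_j)$. For even $\tau$ set
\begin{equation}\label{eq:M}
 M(\tau)=\Tr\Big[\tau\prod_j\big(1+\eta_ja_j^\dagger+\bar\eta_ja_j+\bar\eta_j\eta_jn_j\big)\Big]
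 =\sum_{I,S}\pm\Tr(\tau a_I^\dagger a_S)\,\eta_I\bar\eta_S ,
\end{equation}
and let $M_k(\tau)$ be its part of degree $2k$. Here and below, a subscript that is a set denotes the ordered product over that set. Expanding the exponential mode by mode gives $M(\tau)=e^{\sum_j\bar\eta_j\eta_j/2}Z(\tau)$. Hence the $\kappa_k$ with $k\ge2$ can be computed from $M$ in place of $Z$.

We have $M(\rho_G)=e^{\sum_jp_j\bar\eta_j\eta_j}$, so
\begin{equation}
 \sigma:=\rho_G=\prod_j\sigma_j,\qquad \sigma_j=(1-p_j)(1-n_j)+p_jn_j .
\end{equation}
Let $E_{I,S}$ be the ordered product whose $j$-th factor is
\begin{equation}\label{eq:E}
 \sigma_j\ \ (j\notin I\cup S),\qquad a_j\ \ (j\in I\setminus S),\qquad
 a_j^\dagger\ \ (j\in S\setminus I),\qquad 2n_j-1\ \ (j\in I\cap S).
\end{equation}
The trace in \eqref{eq:M} factorizes over modes and gives $M(E_{I,S})=\pm\eta_I\bar\eta_S\,M(\sigma)$. If $P_{\ell,K}(I,S)$ is the coefficient of $\eta_I\bar\eta_S$ in $P_{\ell,K}$, then \eqref{eq:Y} becomes the finite sum
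\begin{equation}\label{eq:opexp}
 \rho_N-\sigma=\sum_{\ell\ge1}\ \sum_{\ell<K\le\min(2\ell,m)}N^{-\ell}\,T_{\ell,K},
 \qquad T_{\ell,K}=\sum_{I,S}\pm P_{\ell,K}(I,S)\,E_{I,S}.
\end{equation}
Every $T_{\ell,K}$ is traceless.

For weights $v_j>0$, let $\|\cdot\|_v$ be the norm in which the monomials $\eta_I\bar\eta_S$ are orthogonal with squared norms $(v_Iv_S)^{1/2}$. It comes from an inner product on the space of sources, so Lemma \ref{lem:wedge} and \eqref{eq:cumtoP} apply to it. For a set $F$ of modes, let $A^F$ be the part of $A$ made of monomials with $(I\cup S)\cap F\ne\emptyset$. Put
\begin{equation}
 W=\sum_jv_jn_j,\qquad W(F)=\sum_{j\in F}v_jn_j .
\end{equation}
Finally, let $\cL(x,y)=\int_0^1x^{1-u}y^u\,du$ be the logarithmic mean. The following two lemmas are proved in Appendices \ref{app:replica} and \ref{app:four}.

\begin{lemma}\label{lem:replica}
Let $\lambda>0$, and let $\tau\ge0$ be even and supported where $W\le\lambda$. For $k\ge1$ and any $F$,
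\begin{align}
 \|M_k(\tau)\|_v&\le(e\lambda/k)^{k/2}\,\Tr\tau,\label{eq:rep1}\\
 \|M_k(\tau)^F\|_v&\le4\lambda^{k/2-1/4}\,(\Tr\tau)^{3/4}\big(\Tr\tau W(F)\big)^{1/4}.\label{eq:rep2}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:four}
Every state $\omega$ on $m$ modes with $\Tr\omega n_j=p_j>0$ satisfies
\begin{equation}
 \sum_{|I|+|S|=4}\frac{|\Tr\omega\,a_I^\dagger a_S|^2}{\cL(p_I,p_S)}\le Cm^2 .
\end{equation}
\end{lemma}

\subsubsection*{The First-Order Term}

The Kubo--Mori inner product at an operator $\omega>0$ with eigenvalues $\omega_x$ is
\begin{equation}\label{eq:KM}
 \langle T,T'\rangle_\omega=\int_0^\infty\Tr\big[T^\dagger(\omega+u)^{-1}T'(\omega+u)^{-1}\big]du
 =\sum_{x,y}\frac{\overline{T_{xy}}\,T'_{xy}}{\cL(\omega_x,\omega_y)} .
\end{equation}
We write $\|T\|_\omega$ for its norm, and claim that
\begin{equation}\label{eq:first}
 \|T_{1,2}\|_\sigma\le Cm .
\end{equation}

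Consider first the inner product $\Tr(\sigma^{-1/2}T^\dagger\sigma^{-1/2}T')$, which has the geometric mean in place of $\cL$. It factorizes over modes. The four operators in \eqref{eq:E} are orthogonal for it, with squared norms
\begin{equation}\label{eq:single}
 1,\qquad [p_j(1-p_j)]^{-1/2},\qquad [p_j(1-p_j)]^{-1/2},\qquad [p_j(1-p_j)]^{-1}.
\end{equation}
Put $w_j=p_j/(1-p_j)$. In the occupation basis, $E_{I,S}$ has entries only where $\sigma_x/\sigma_y=w_S/w_I$. On these entries the two inner products differ by the constant factor $\sqrt{w_Iw_S}/\cL(w_I,w_S)$. So the $E_{I,S}$ are also orthogonal for \eqref{eq:KM}. When $|I|+|S|=4$, the inequalities $1-p_j\ge\frac12$ and $w_j\ge p_j$ give $\|E_{I,S}\|_\sigma^2\le16/\cL(p_I,p_S)$.

Let $\tilde\rho$ be the average over $i$ of the Gaussian state with the covariance of $\rho_i$. Then
\begin{equation}
 P_{1,2}=\kappa_2=\frac1N\sum_i\Big(M_2(\rho_i)-\tfrac12M_1(\rho_i)^2\Big)=M_2(\bar\rho)-M_2(\tilde\rho).
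\end{equation}
Both $\bar\rho$ and $\tilde\rho$ have occupations $p_j$, so Lemma \ref{lem:four} proves \eqref{eq:first}.

\subsubsection*{The Higher-Order Terms}

At higher orders the weights $1/p_j$ are too large. We measure $T_{\ell,K}$ against a reference state that depends on $K$. Fix $2\le K\le m$ and set
\begin{equation}
 q_j=\max\Big\{p_j,\frac K{2m}\Big\},\qquad y_j=\frac{p_j}{q_j},\qquad
 \alpha=\frac1{4K},\qquad q_j'=q_jy_j^\alpha .
\end{equation}
Then $p_j\le q'_j\le q_j\le\frac12$. Let $\sigma'$ be the product state with occupations $q'_j$. We claim that
\begin{equation}\label{eq:higher}
 \big\|\sigma'^{-1/4}\,T_{\ell,K}\,\sigma'^{-1/4}\big\|_2\le C^Km^\ell ,
\end{equation}
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm.

\medskip\noindent\emph{Step 1: moments.}
Take $v_j=1/q_j\le2m/K$, and put
\[
 B^2=10m^2/K,\qquad R_i=\Tr\rho_i(W+8m).
\]
Then $W+8m\le B^2$, so $R_i\le B^2$. The average of the $R_i$ is at most $9m$.

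For $h\ge0$ let $\Pi_h$ project onto $4mh\le W<4m(h+1)$. A monomial of degree $2k\le2K$ changes $W$ by at most $4m$, so it connects only equal or adjacent blocks. In $M_k(\rho_i)$ we may therefore replace $\rho_i$ by
\begin{equation}
 \sum_{h\ge0}(\Pi_h+\Pi_{h+1})\rho_i(\Pi_h+\Pi_{h+1})-\sum_{h\ge1}\Pi_h\rho_i\Pi_h .
\end{equation}
The $h$-th term of either sum is even and positive. On its support, $W\le\lambda\le W+8m$ with $\lambda=4m(h+2)$. Each block occurs in at most three terms. By \eqref{eq:rep2} and H\"older's inequality,
\begin{equation}
 \|M_k(\rho_i)^F\|_v\le12\,\Big(\Tr\rho_i(W+8m)^{(2k-1)/3}\Big)^{3/4}\big(\Tr\rho_iW(F)\big)^{1/4}.
\end{equation}
Set $g_i=(\Tr\rho_iW(F)/R_i)^{1/4}\le1$. Using Jensen's inequality for $k=1$, and $W+8m\le B^2$ for $k\ge2$, we get
\begin{equation}\label{eq:MF}
 \|M_1(\rho_i)^F\|_v\le12g_iR_i^{1/2},\qquad
 \|M_k(\rho_i)^F\|_v\le12g_iR_iB^{k-2}\quad(2\le k\le K).
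\end{equation}
Taking $F$ to be all modes gives the same bounds for $M_k(\rho_i)$, with $g_i$ replaced by $1$.

\medskip\noindent\emph{Step 2: cumulants.}
The map $A\mapsto A^\circ=A-A^F$ is an algebra homomorphism and an orthogonal projection. Hence
\[
 (A_1\cdots A_r)^F=\sum_aA_1^\circ\cdots A_{a-1}^\circ\,A_a^F\,A_{a+1}\cdots A_r .
\]
Insert this and \eqref{eq:MF} into the first paragraph of the proof of Proposition \ref{prop:exp}. For $2\le k\le K$ it gives $\|(\kappa_k^{(i)})^F\|_v\le C^k\sqrt{k!}\,g_iR_iB^{k-2}$. The average of $\Tr\rho_iW(F)$ is $\sum_{j\in F}y_j$. Averaging over $i$ with H\"older's inequality, we find
\begin{equation}\label{eq:kF}
 \|\kappa_k^F\|_{1/q}\le C^k\sqrt{k!}\;mB^{k-2}\,\max_{j\in F}y_j^{1/4}.
\end{equation}

The last factor lets us pass from $q$ to $q'$. Let $F_h=\{j:y_j\le2^{-h}\}$. Suppose the smallest $y_j$ in a monomial of degree $2k$ lies in $(2^{-h-1},2^{-h}]$. Changing the weights from $1/q$ to $1/q'$ multiplies its squared norm by at most $2^{(h+1)\alpha k}\le2^{(h+1)/4}$. Therefore
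\begin{equation}
 \|\kappa_k\|_{1/q'}^2\le\sum_{h\ge0}2^{(h+1)/4}\,\|\kappa_k^{F_h}\|^2_{1/q}
 \le\big(C^k\sqrt{k!}\;mB^{k-2}\big)^2\sum_{h\ge0}2^{(1-h)/4}.
\end{equation}
The series converges. Since $KB^2=10m^2$, \eqref{eq:cumtoP} with $R=m$ yields
\begin{equation}\label{eq:Pq}
 \|P_{\ell,K}\|_{1/q'}\le C^Km^{K-\ell}m^{2\ell-K}=C^Km^\ell .
\end{equation}

\medskip\noindent\emph{Step 3: operators.}
Use the inner product $\Tr(\sigma'^{-1/2}T^\dagger\sigma'^{-1/2}T')$. We have $\sigma_j=\sigma_j'+(p_j-q_j')(2n_j-1)$. By \eqref{eq:single} with $q_j'$ in place of $p_j$, the single-mode operator $x\sigma_j+z(2n_j-1)$ has squared norm
\[
 |x|^2+\frac{|x(p_j-q_j')+z|^2}{q_j'(1-q_j')}\le\Big(1+\frac{2K}m\Big)|x|^2+\frac4{q_j'}|z|^2 .
\]
Here we used $(p_j-q_j')^2/q_j'\le K/2m$, which holds because either $q'_j=p_j$ or $p_j\le q'_j\le K/2m$. The Gram matrix of the four operators \eqref{eq:E} is thus at most
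\[
 \Big(1+\frac{2K}m\Big)\operatorname{diag}\Big(1,\ \frac2{\sqrt{q_j'}},\ \frac2{\sqrt{q_j'}},\ \frac4{q_j'}\Big).
\]
Taking the tensor product over the $m$ modes bounds the left side of \eqref{eq:higher} by $(2e)^K\|P_{\ell,K}\|_{1/q'}$. With \eqref{eq:Pq}, this proves \eqref{eq:higher}.

\subsubsection*{Proof of Theorem \ref{thm:entropy}(a)}

Replace each $T_{\ell,K}$ by its Hermitian part. This preserves the expansion of $\rho_N-\sigma$ and the bounds \eqref{eq:first} and \eqref{eq:higher}. Put
\begin{equation}
 D=D(\rho_N\|\sigma),\quad \Delta=\rho_N-\sigma,\quad \omega_t=\sigma+t\Delta,\quad
 \Theta=\int_0^1(\log\omega_t-\log\sigma)\,dt .
\end{equation}
Since $\frac d{dt}D(\omega_t\|\sigma)=\Tr\Delta(\log\omega_t-\log\sigma)$, we have $D=\Tr\Delta\Theta$. We pair each term of \eqref{eq:opexp} with $\Theta$.

For Hermitian $T$, integration by parts gives $\Tr T\Theta=\int_0^1(1-t)\langle T,\Delta\rangle_{\omega_t}dt$. In particular $D=\int_0^1(1-t)\|\Delta\|^2_{\omega_t}dt$. From $\omega_t\ge(1-t)\sigma$ and \eqref{eq:KM} we get $(1-t)\|T\|^2_{\omega_t}\le\|T\|_\sigma^2$. By Cauchy--Schwarz and \eqref{eq:first},
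\begin{equation}\label{eq:pair1}
 \Tr T_{1,2}\Theta\le\|T_{1,2}\|_\sigma\sqrt D\le Cm\sqrt D .
\end{equation}

For the other terms we use two properties of $\Theta$. Operator monotonicity of the logarithm gives $\Theta\ge\int_0^1\log(1-t)\,dt=-1$. Also, every state $\tau$ satisfies
\[
 \Tr\tau\Theta=\int_0^1\big[D(\tau\|\sigma)-D(\tau\|\omega_t)\big]dt\le D(\tau\|\sigma).
\]
Let $T=T_{\ell,K}\neq0$ and $A=\sigma'^{-1/4}T\sigma'^{-1/4}$. Write $\sigma'^{1/4}(A^2)^{1/2}\sigma'^{1/4}=\epsilon\tau$ with $\tau$ a state. Then $T\le\epsilon\tau$, and $\epsilon\le\|A\|_2$ by Cauchy--Schwarz. As $T$ is traceless,
\begin{equation}\label{eq:pair2}
 \Tr T\Theta=\Tr T(\Theta+1)\le\epsilon\big(1+D(\tau\|\sigma)\big).
\end{equation}
Relative entropy is at most the sandwiched R\'enyi divergence of order two \cite{MDSFT}, that is,
\begin{equation}\label{eq:D2}
 D(\tau\|\sigma')\le\log\big\|\sigma'^{-1/4}\tau\sigma'^{-1/4}\big\|_2^2=2\log\frac{\|A\|_2}\epsilon\le\frac{\|A\|_2}\epsilon .
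\end{equation}

It remains to change the reference state back to $\sigma$. We have $\log\sigma'-\log\sigma\le V:=\sum_jn_j\log(q_j'/p_j)$, and $V$ commutes with $\sigma'$. Moreover
\[
 \log\Tr\sigma'e^{\alpha V}\le\sum_{j:\,p_j<q_j}q_j'\Big(\frac{q_j'}{p_j}\Big)^\alpha
 =\sum_{j:\,p_j<q_j}q_jy_j^{\alpha^2}\le\frac K2 .
\]
The Gibbs variational principle gives $\alpha\Tr\tau V\le D(\tau\|\sigma')+K/2$. Hence
\[
 D(\tau\|\sigma)\le D(\tau\|\sigma')+\Tr\tau V\le(1+4K)D(\tau\|\sigma')+2K^2 .
\]
Combining this with \eqref{eq:pair2}, \eqref{eq:D2} and \eqref{eq:higher}, we obtain
\begin{equation}\label{eq:pair3}
 \Tr T_{\ell,K}\Theta\le2(K+1)^2\|A\|_2\le C^Km^\ell .
\end{equation}
Since $K\le2\ell$ in \eqref{eq:opexp}, the bounds \eqref{eq:pair1} and \eqref{eq:pair3} give
\[
 D\le\frac{Cm}N\sqrt D+\sum_{\ell\ge2}\Big(\frac{Cm}N\Big)^\ell .
\]
For $N\ge2Cm$ the series is at most $2(Cm/N)^2$, and so $D\le4(Cm/N)^2$. \qed

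\subsubsection*{Optimality}

Let the neuron be the equal mixture of the empty state and the full state. These are Gaussian with opposite covariances. Hence $\rho_N$ is the average of the product states with $\langle1-2n_j\rangle=x$, where $x$ is the mean of $N$ independent uniform signs, and $\rho_G$ is the product state with $x=0$.

Choose $\theta\in(0,\pi/2)$ with $\tan^2\theta=\min\{1/m,N/m^2\}$, and put
\[
 u=\frac{m^2\tan^2\theta}{2N}=\frac12\min\{1,m/N\}.
\]
Test the two states on the contraction $\cos\big(\theta\sum_j(1-2n_j)\big)$. We have $\E x^2=1/N$, $\E x^{2h}\le(2h-1)!!/N^h$ and $\cos^m\theta\ge e^{-1/2}$. For $m\ge2$ it follows that
\begin{align*}
 \|\rho_N-\rho_G\|_1&\ge\cos^m\theta\,\big(1-\operatorname{Re}\E(1+ix\tan\theta)^m\big)\\
 &\ge e^{-1/2}\Big[\Big(1-\frac1m\Big)u-(e^u-1-u)\Big]\ge\frac{u}{5\sqrt e}.
\end{align*}
Pinsker's inequality now proves Theorem \ref{thm:entropy}(b). \qed

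\medskip
Relative entropy cannot be replaced in (a) by a R\'enyi divergence of order $\beta>1$. Give the full state weight $p$ instead of $\frac12$. Then $\rho_N$ and $\rho_G$ are diagonal, and they give the full configuration probability at least $pN^{-m}$ and exactly $p^m$, respectively. If $m>\beta/(\beta-1)$, the divergence tends to infinity as $p\to0$, at every fixed $N$.

\subsection{Continuous Case}

We now drop positivity and allow $H$ to have infinite dimension. We measure non-Gaussianity by
\begin{equation}\label{eq:norm}
 \|Y-1\|^2=\sum_{K\ge2}\|Y_K\|^2 ,
\end{equation}
the sum of the squared Wick-ordered correlators of all orders. By Cauchy--Schwarz, the expectation of a Wick polynomial $\sum_Sf_S\,{:}\psi_S{:}$ of any degree differs from its Gaussian value by at most $\|Y-1\|\,(\sum_S|f_S|^2)^{1/2}$.

\begin{theorem}\label{thm:cont}
Let the neurons be independent with vanishing odd moments. Suppose that, for some $R>0$, we have $\|Z_k^{(i)}\|^2\le R^k/k!$ for all $i$ and $k$. Then $\|Y_K\|\le(CR/N)^{K/2}$ for all $N\ge1$ and $K\ge2$. In particular,
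\begin{equation}
 \|Y-1\|\le CR/N\qquad\text{for }N\ge CR .
\end{equation}
\end{theorem}

\begin{proof}
For $K\le N$, apply Proposition \ref{prop:exp} with $R_i=B^2=R$. For $K>N$, expand
\[
 Y=\prod_ie^{-Z_1^{(i)}/N}\,Z^{(i)}(J/\sqrt N)
\]
and use $|Z_k^{(i)}|\le R^{k/2}/k!$. By Lemma \ref{lem:wedge}, $|Y_K|$ is at most $5^K$ times the coefficient of $z^K$ in $e^{2\sqrt Rz}$. Hence $\|Y_K\|\le(100R)^{K/2}/\sqrt{K!}\le(100eR/N)^{K/2}$. The last assertion follows by summing a geometric series.
\end{proof}

The hypothesis holds, for some $R$, for every normalized even density in finitely many Grassmann variables. It also holds for networks with Gaussian Grassmann output weights whose conditional covariance is bounded in Hilbert--Schmidt norm. For these, $Z^{(i)}=\E_\theta\,e^{A(\theta)}$, where $A(\theta)\in\wedge^2H$ depends on the parameters $\theta$ of the post-activation. Lemma \ref{lem:wedge} then allows $R=25\sup_\theta\|A(\theta)\|^2$.

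\section{Application to Free Dirac Spinors}\label{sec:Dirac}

We now find the width at which the Dirac network of \cite[Section 4.1]{FHMR} becomes free in a box. Each of its neurons has a momentum $b$, uniform in the ball $B_\Lambda\subset\mathbb R^4$. Given $b$, the neuron is Gaussian, and its only nonzero contraction is
\begin{equation}\label{eq:Cb}
 \E\big[X(x)X^\dagger(y)\,\big|\,b\big]=\frac{\operatorname{Vol}(B_\Lambda)}{(2\pi)^4}\,e^{ib\cdot(x-y)}\,Q_b^{-1},
 \qquad Q_b=\gamma_E^5\,(i\gamma_E\cdot b+\mu).
\end{equation}
Here $\mu>0$ is the mass, and $Q_b$ is a Hermitian $4\times4$ matrix with $Q_b^2=b^2+\mu^2$. We restrict the field to $[0,L]^4$, and take the sources $J$ and $\bar J$ from two copies of $L^2([0,L]^4;\mathbb C^4)$.

\begin{theorem}\label{thm:Dirac}
Fix $\Lambda,\mu>0$. There is $c=c(\Lambda,\mu)\ge1$ such that, for $L\ge c$,
\begin{equation}
 \|Y-1\|\ge\frac{L^6}{cN}\quad\text{for all }N,
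 \qquad\qquad
 \|Y-1\|\le\frac{cL^6}N\quad\text{for }N\ge cL^6 .
\end{equation}
\end{theorem}

\begin{proof}
Constants $c$ in this proof depend only on $\Lambda$ and $\mu$. Let $\nu=L^4\operatorname{Vol}(B_\Lambda)/(2\pi)^4$, which we may assume is at least one. The kernel \eqref{eq:Cb} defines the operator $C_b=\nu\,|e_b\rangle\langle e_b|\otimes Q_b^{-1}$, where $e_b=L^{-2}e^{ib\cdot x}$ is a unit vector.

For an operator $A$ write $[A]=\sum_{a,a'}A_{aa'}\bar J_aJ_{a'}$. Up to a sign convention that does not affect norms, $Z^{(i)}=\E_b\,e^{[C_b]}$. The coefficients of $[A]^k/k!$ are the $k\times k$ minors of $A$, up to sign. Hence
\begin{equation}\label{eq:CB}
 \Big\langle\frac{[A]^k}{k!},\frac{[A']^k}{k!}\Big\rangle=\Tr\wedge^k(A^\dagger A'),
 \qquad \Big\|\frac{[A]^k}{k!}\Big\|\le\frac{\|A\|_1^k}{k!}.
\end{equation}
Thus $Z_k=0$ for $k>4$, and for $1\le k\le4$,
\begin{equation}\label{eq:ZkDirac}
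 \|Z_k\|^2=\nu^{2k}\,\E_{b,b'}\Big[g(b-b')^{2k}\,\Tr\wedge^k\big(Q_b^{-1}Q_{b'}^{-1}\big)\Big],
 \qquad g(u)=\prod_{a=1}^4\frac{\sin(Lu_a/2)}{Lu_a/2},
\end{equation}
with $b,b'$ independent. Since $|g|\le1$ and $\int g^2=(2\pi/L)^4$, we have $\E\,g^{2k}\le1/\nu$. So $\|Z_k\|\le c\nu^{k-1/2}$, and \eqref{eq:Bern} holds with $R=c\nu^{3/2}$ and $B=c\nu$.

Put $\delta=\nu^{3/2}/N$. For $K\le\nu/\delta$ we have $KB^2/N^2\le c\delta$, and Proposition \ref{prop:exp} gives $\|Y_K\|\le(c\delta)^{K/2}$. For $K>\nu/\delta$, write $Y=\E\,e^{[A]}$ with $A=N^{-1}\sum_iC_{b_i}-\E C_b$. As $\|A\|_1\le8\nu/\mu$, \eqref{eq:CB} gives $\|Y_K\|\le(c\nu/K)^K\le(c\delta)^K$. Summing over $K\ge2$ for small $\delta$ proves the upper bound.

For the lower bound, note that $(L/2\pi)^4g^4$ has integral $(2/3)^4$ and concentrates at the origin as $L\to\infty$. By \eqref{eq:ZkDirac} and dominated convergence,
\[
 \nu^{-3}\|Z_2\|^2\longrightarrow6\,(2/3)^4\,\E_b\,(b^2+\mu^2)^{-2}>0 .
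\]
Lemma \ref{lem:wedge} gives $\|Z_1^2\|\le c\nu$. Hence $\kappa_2=Z_2-\frac12Z_1^2$ has norm at least $\nu^{3/2}/c$ for large $L$. Finally, $\|Y-1\|\ge\|Y_2\|=\|\kappa_2\|/N$.
\end{proof}

The box holds of order $L^4$ modes below the cutoff. In the norm \eqref{eq:norm}, this architecture therefore needs a width that grows faster than the $3/2$ power of the number of modes.

\section{Conclusions}\label{sec:concl}

We have strengthened the Grassmann CLT from convergence of individual correlators to bounds on the whole distribution at finite width.

For independent positive neurons with $d$ components and $N\ge Cd$, the worst-case relative entropy is of order $d^2/N^2$. Without positivity, the moment condition of Theorem \ref{thm:cont} controls all Wick-ordered correlators together, in any dimension. For the Dirac network at fixed cutoff and nonzero mass, their total norm in a large box is small exactly when $N\gg L^6$.

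We have not optimized the constants. We have also not determined the worst-case entropy for $N<Cd$, where Theorem \ref{thm:entropy}(b) shows only that it stays away from zero. It would be interesting to know whether the relative entropy per mode is $O(1/N)$ uniformly in $d$. The supersymmetric networks of \cite{FHMR} use parameter densities of total weight zero, and are not covered by our hypotheses.

\appendix

\section{Two-Replica Inequalities}\label{app:replica}

\begin{proof}[Proof of Lemma \ref{lem:replica}]
By homogeneity assume $\Tr\tau=1$. Take a second copy of the modes, with operators $b_j$, $n_j'$ and $W'$. Let $\langle\cdot\rangle$ be the expectation in the product state $\tau\otimes\tau$. For $z>0$ put $t_j=\sqrt{zv_j}$ and
\begin{equation}
 G_j=1+t_j\big(a_j^\dagger b_j+a_jb_j^\dagger\big)+t_j^2\,n_jn_j',\qquad G_F=\prod_{j\in F}G_j .
\end{equation}
The $G_j$ commute. On the sectors $n_j+n_j'=0,1,2$, the operator $G_j$ acts as $1$, as $\left(\begin{smallmatrix}1&t_j\\-t_j&1\end{smallmatrix}\right)$ and as $1+t_j^2$. Therefore
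\begin{equation}\label{eq:GG}
 G_F^\dagger G_F=G_FG_F^\dagger=\prod_{j\in F}(1+t_j^2)^{n_j+n_j'}\le e^{z(W(F)+W'(F))}.
\end{equation}

Now expand $G_F$. Each hopping term has the form $x\,x'^\dagger$, where $x$ is $a_j^\dagger$ or $a_j$ and $x'$ is its copy. These pairs are even, so
\[
 x_1x_1'^\dagger\cdots x_sx_s'^\dagger=(x_1\cdots x_s)(x_1'\cdots x_s')^\dagger .
\]
Each term of $G_F$ is thus $t_It_S\,OO'^\dagger$ with $O=a_I^\dagger a_S$ and $O'$ its copy, and each pair $I,S\subset F$ occurs once. Hence
\begin{equation}\label{eq:sos}
 \langle G_F\rangle=\sum_{I,S\subset F}t_It_S\,|\Tr\tau a_I^\dagger a_S|^2\ge1 .
\end{equation}
Let $G$ be the product over all modes. Then $z^k\|M_k(\tau)\|_v^2\le\langle G\rangle\le\langle G^\dagger G\rangle^{1/2}\le e^{z\lambda}$. Taking $z=k/\lambda$ proves \eqref{eq:rep1}.

By \eqref{eq:sos}, \eqref{eq:GG} and $e^x-1\le xe^x$,
\[
 \big\langle(G_F-1)^\dagger(G_F-1)\big\rangle\le\langle G_F^\dagger G_F\rangle-1\le2z\,e^{2z\lambda}\,\Tr\tau W(F).
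\]
Applying \eqref{eq:sos} to $G$ and to $G_{F^c}$, and then Cauchy--Schwarz, we obtain
\[
 z^k\|M_k(\tau)^F\|_v^2\le\big\langle G_{F^c}(G_F-1)\big\rangle\le e^{2z\lambda}\big(2z\Tr\tau W(F)\big)^{1/2}.
\]
Taking $z=1/\lambda$ proves \eqref{eq:rep2}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:wedge}]
By density we may assume that $H$ is finite-dimensional. Identify its exterior algebra with Fock space, so that multiplication by $J_j$ is $a_j^\dagger$. Let $\phi$ and $\chi$ be unit vectors of degrees $2k'$ and $2k+2k'$, where $k\ge1$. Apply \eqref{eq:rep1} to $\tau=|\phi+\chi\rangle\langle\phi+\chi|$, with unit weights and $\lambda=2k+2k'$. This gives
\[
 \Big(\sum_{|I|=2k}|\langle\chi,a_I^\dagger\phi\rangle|^2\Big)^{1/2}
 \le2\Big(\frac{2e(k+k')}k\Big)^{k/2}\le5^k\binom{k+k'}k^{1/2}.
\]
By Cauchy--Schwarz, $|A\phi|\le5^k|A|\,|\phi|$ for $A\in\wedge^{2k}H$. Iterating proves the lemma.
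\end{proof}

\section{Proof of the Four-Point Bound}\label{app:four}

In this appendix, vectors lie in Fock space tensored with an auxiliary Hilbert space on which the $a_j$ do not act. For weights $v_j>0$ and $r+s\le4$, put
\begin{equation}
 \cB_{r,s}(\phi,\chi)^2=\sum_{|I|=r,\ |S|=s}(v_Iv_S)^{1/2}\,\big|\langle\phi,a_I^\dagger a_S\chi\rangle\big|^2 .
\end{equation}
If both vectors are supported where $W\le\lambda$, then
\begin{equation}\label{eq:local}
 \cB_{r,s}(\phi,\chi)\le C\lambda^{(r+s)/4}\|\phi\|\,\|\chi\| .
\end{equation}
To see this, split the vectors by parity and along an orthonormal basis of the auxiliary space. By Cauchy--Schwarz it suffices to treat unit Fock vectors of definite parity. The case $r+s=0$ is trivial, and for other even $r+s$ the bound follows from \eqref{eq:rep1} by polarization. For odd $r+s$, adjoin an empty mode $0$ of weight $\lambda$. Then apply the even case to $\phi$ and $a_0^\dagger\chi$, with $S\cup\{0\}$ in place of $S$.

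\subsection*{A Dyadic Decomposition}

For $\lambda\in2^{\mathbb Z}$, let $\chi_\lambda$ be the component of $\chi$ with $\lambda/2<W\le\lambda$, and let $\chi_{\ll\lambda}$ be the component with $W\le\lambda/4$. For $O=a_I^\dagger a_S$ with $r+s\ge1$, the matrix element between two vacuum components vanishes, so
\begin{equation}\label{eq:split}
 \langle\phi,O\chi\rangle=\sum_{\lambda'/\lambda\in\{1/2,1,2\}}\langle\phi_{\lambda'},O\chi_\lambda\rangle
 +\sum_\lambda\langle\phi_{\ll\lambda},O\chi_\lambda\rangle
 +\sum_\lambda\langle\phi_\lambda,O\chi_{\ll\lambda}\rangle .
\end{equation}
A term of the second sum can be nonzero only if $\lambda/4<\sum_{j\in S}v_j\le\lambda$. In that case
\begin{equation}\label{eq:top}
 \lambda/16<\max_{j\in S}v_j\le\lambda ,
\end{equation}
so at most four values of $\lambda$ contribute for a given $S$. Because $W\le\lambda$ on $\chi_\lambda$, we also have
\begin{equation}\label{eq:few}
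 \sum_{j:\,v_j>\lambda/16}\|a_j\chi_\lambda\|^2\le16\,\|\chi_\lambda\|^2 .
\end{equation}

\begin{lemma}\label{lem:bilinear}
For $r+s\le4$ and all $\phi,\chi$, we have $\cB_{r,s}(\phi,\chi)\le C\,\|W^{r/4}\phi\|\,\|W^{s/4}\chi\|$, with the convention $W^0=1$.
\end{lemma}

\begin{proof}
We use induction on $r+s$, the case $r+s=0$ being trivial. The first sum in \eqref{eq:split} is bounded as required by \eqref{eq:local} and Cauchy--Schwarz. The second sum vanishes if $s=0$. Otherwise, remove from $S$ an index of largest weight. By \eqref{eq:top}, the induction hypothesis and \eqref{eq:few}, the squared weighted norm of the second sum is at most
\[
 4\sum_\lambda\lambda^{1/2}\sum_{j:\,v_j>\lambda/16}\cB_{r,s-1}(\phi_{\ll\lambda},a_j\chi_\lambda)^2
 \le C\,\|W^{r/4}\phi\|^2\sum_\lambda\lambda^{s/2}\|\chi_\lambda\|^2 .
\]
The last sum is at most $C\|W^{s/4}\chi\|^2$. The third sum in \eqref{eq:split} is symmetric to the second.
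\end{proof}

\subsection*{Proof of Lemma \ref{lem:four}}

Let $\xi$ be a purification of $\omega$, and take $v_j=1/p_j$, so that $\langle\xi,W\xi\rangle=m$. Put $\pi_\lambda=\|\xi_\lambda\|^2$. Then $\sum_\lambda\lambda\pi_\lambda\le2m$. Jensen's inequality, applied to the defining integral over $[0,1]$ and over $[0,\frac12]$, gives
\begin{equation}\label{eq:means}
 \cL(x,y)\ge(xy)^{1/2},\qquad \cL(x,y)\ge\tfrac12\,x^{3/4}y^{1/4}.
\end{equation}

Fix $|I|=r$ and $|S|=s$ with $r+s=4$, and apply \eqref{eq:split} with $\phi=\chi=\xi$. By \eqref{eq:local} and \eqref{eq:means}, the first sum contributes at most $C(\sum_\lambda\lambda\pi_\lambda)^2\le Cm^2$. Up to sign, the third sum is the complex conjugate of the second with $I$ and $S$ exchanged, and $\cL$ is symmetric. So only the second sum remains. Write $f_\lambda(I,S)=\langle\xi_{\ll\lambda},a_I^\dagger a_S\xi_\lambda\rangle$. Since at most four $\lambda$ contribute to each entry, it suffices to prove
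\begin{equation}\label{eq:goal}
 \sum_{I,S}\frac{|f_\lambda(I,S)|^2}{\cL(p_I,p_S)}\le Cm\lambda\pi_\lambda .
\end{equation}

Lemma \ref{lem:bilinear} gives
\begin{equation}\label{eq:KMS}
 \sum_{I,S}\frac{|f_\lambda(I,S)|^2}{(p_Ip_S)^{1/2}}
 \le C\,\langle\xi_{\ll\lambda},W^{r/2}\xi_{\ll\lambda}\rangle\,\lambda^{s/2}\pi_\lambda\le C\lambda^2\pi_\lambda .
\end{equation}
If $r\ge2$, the expectation in the middle is at most $m\lambda^{r/2-1}$, and \eqref{eq:goal} follows.

If $r\le1$, we claim that also
\begin{equation}\label{eq:GNS}
 \sum_{I,S}\frac{|f_\lambda(I,S)|^2}{p_I}\le Cm^2\pi_\lambda .
\end{equation}
For $r=0$ this is \eqref{eq:local} with unit weights, since the particle number is at most $m$. For $r=1$ and $I=\{i\}$, note that $\|a_i\xi_{\ll\lambda}\|^2\le p_i$. Remove an index of largest weight from $S$, and apply \eqref{eq:local} with unit weights to the other two indices. By \eqref{eq:top} and \eqref{eq:few},
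\[
 \sum_S|f_\lambda(\{i\},S)|^2\le\sum_{j:\,v_j>\lambda/16}\ \sum_{|S'|=2}\big|\langle a_i\xi_{\ll\lambda},a_{S'}a_j\xi_\lambda\rangle\big|^2
 \le Cm\,p_i\,\pi_\lambda .
\]
Dividing by $p_i$ and summing over $i$ proves \eqref{eq:GNS}.

By the second bound in \eqref{eq:means} and Cauchy--Schwarz, the left side of \eqref{eq:goal} is at most twice the geometric mean of the left sides of \eqref{eq:KMS} and \eqref{eq:GNS}. This is at most $Cm\lambda\pi_\lambda$, as required. \qed

\begin{thebibliography}{99}

\bibitem{Neal} R.~M.~Neal, \emph{Bayesian Learning for Neural Networks}, Ph.D.\ thesis, University of Toronto (1995).

\bibitem{HMS} J.~Halverson, A.~Maiti and K.~Stoner, \emph{Neural networks and quantum field theory}, Mach.\ Learn.\ Sci.\ Technol.\ \textbf{2} (2021) 035002.

\bibitem{FHMR} S.~Frank, J.~Halverson, A.~Maiti and F.~Ruehle, \emph{Fermions and supersymmetry in neural network field theories}, arXiv:2511.16741.

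\bibitem{Hudson} R.~L.~Hudson, \emph{A quantum-mechanical central limit theorem for anti-commuting observables}, J.\ Appl.\ Probab.\ \textbf{10} (1973) 502--509.

\bibitem{vW} W.~von Waldenfels, \emph{An algebraic central limit theorem in the anti-commuting case}, Z.\ Wahrsch.\ Verw.\ Gebiete \textbf{42} (1978) 135--140.

\bibitem{LB} X.~Lyu and K.~Bu, \emph{Fermionic Gaussian testing and non-Gaussian measures via convolution}, arXiv:2409.08180.

\bibitem{CSG} L.~Coffman, G.~Smith and X.~Gao, \emph{Measuring non-Gaussian magic in fermions: convolution, entropy, and the violation of Wick's theorem and the matchgate identity}, arXiv:2501.06179.

\bibitem{Celli} L.~Celli, \emph{Optimal non-asymptotic Edgeworth expansions for multivariate neural network outputs}, arXiv:2605.24072.

\bibitem{FM} C.~Ferko and A.~Mutchler, \emph{Neural network field theory at finite width}, arXiv:2608.21588.

\bibitem{BM} S.~Beigi and H.~Mehrabi, \emph{Towards optimal convergence rates for the quantum central limit theorem}, arXiv:2310.09812.

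\bibitem{LeoneBittel} \emph{What joint measurements buy in testing and estimating invariants of fermionic Gaussian states}, arXiv:2612.19191. Section 2.6 reproduces the inequality of Leone and Bittel with their proof.

\bibitem{Christiansen} M.~R.~Christiansen, \emph{Hilbert--Schmidt estimates for fermionic 2-body operators}, Commun.\ Math.\ Phys.\ \textbf{405} (2024).

\bibitem{Visconti} F.~L.~A.~Visconti, \emph{Hilbert--Schmidt norm estimates for fermionic reduced density matrices}, arXiv:2504.03488.

\bibitem{Yang} C.~N.~Yang, \emph{Concept of off-diagonal long-range order and the quantum phases of liquid He and of superconductors}, Rev.\ Mod.\ Phys.\ \textbf{34} (1962) 694.

\bibitem{Bell} J.~S.~Bell, \emph{On a conjecture of C.~N.~Yang}, Phys.\ Lett.\ \textbf{2} (1962) 116.

\bibitem{MDSFT} M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr and M.~Tomamichel, \emph{On quantum R\'enyi entropies: a new generalization and some properties}, J.\ Math.\ Phys.\ \textbf{54} (2013) 122203.

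\end{thebibliography}

\end{document}
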